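# Approximating Families of Gaussian Kernels With Polynomially Many Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—The bandwidths of a Gaussian kernel are rarely known in advance, which makes it useful to have one linear space that approximates the kernels of all admissible bandwidths. Finite multidimensional Fourier series provide such a space, but the known frequency grids grow exponentially with the input dimension $d$. In this paper, polynomially many frequencies are shown to suffice. One set of $O(d^{D+1}\ln d)$ frequencies approximates, with uniform error $\epsilon$ on the cube, every Gaussian kernel whose weight matrix has its spectrum in $[a,b]$. The exponent $D$ is defined by a univariate approximation problem and is smaller than $\frac12\sqrt{b/a}\,\ln(2/\epsilon)$. On $N$ data points, $O(d^D\ln N)$ frequencies suffice. Conversely, outside a discrete set of values of $\epsilon$, every linear space needs dimension $\Omega(d^D)$, already on polynomially many points. The optimal exponent is thereby determined exactly for data sets of polynomial size, and to within one on the cube. Signed coefficients are essential: with nonnegative ones, exponentially many frequencies are needed.**

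***Index Terms*—Gaussian Kernels, Fourier Features, Curse of Dimensionality, Kolmogorov Widths, Approximate Degree**

## I. Introduction

Kernel methods estimate an unknown function on $\mathcal X:=[-0.5,0.5]^d$ from samples at nodes $\mathbf x[1],\dots,\mathbf x[N]$. With a Gaussian kernel, the estimator is taken from

$$\mathcal G_{\boldsymbol\Sigma}:=\Big\{\sum_{i=1}^N\alpha_iK_{\boldsymbol\Sigma}(\,\cdot-\mathbf x[i]):\alpha_i\in\mathbb R\Big\},\qquad K_{\boldsymbol\Sigma}(\mathbf z):=e^{-\mathbf z^T\boldsymbol\Sigma\mathbf z}.$$

For large $N$, this space is often replaced by the span of a few Fourier features. For a single weight matrix $\boldsymbol\Sigma$ and a fixed uniform error, $O(d\ln d)$ random frequencies are enough [2], [3]. These frequencies depend on $\boldsymbol\Sigma$, which usually has to be learned as well.

Wahls, Koivunen, Poor and Verhaegen [1, Proposition 1], building on [4], showed that one grid of $m^d$ frequencies serves all diagonal $\boldsymbol\Sigma$ with entries in a given interval $[a,b]$. Barnett, Greengard and Rachh [5] later gave explicit error bounds for equispaced grids. Quadrature rules whose nodes are shared by a range of hyperparameters were developed in [6], [7]. All these constructions have nonnegative coefficients, and their sizes are at least exponential in $d$.

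Random feature spaces that approximate a whole ball of functions have been studied for the $L^2$ error [8] and for stronger norms [9], but the spectral rates in [9] are governed by the $d$-th root of the number of features. The best bound that we know for the whole Gaussian family is implicit in polynomial approximation. For a fixed error, $e^{-q}$ can be approximated on $[0,bd]$ with degree $O(\sqrt d)$ [10], which yields a polynomial space of dimension $\exp(O(\sqrt d\ln d))$.

In this paper, we show that a subset of the grid of polynomial size has the approximation property of [1], even for non-diagonal weights. We identify the degree of the polynomial to within one, and we prove that no construction with nonnegative coefficients can avoid exponential growth. The main idea is to approximate $K_{\boldsymbol\Sigma}(\mathbf z)$ by a polynomial in the Rayleigh quotient $\mathbf z^T\boldsymbol\Sigma\mathbf z/\|\mathbf z\|^2$, whose range does not grow with $d$. The coefficients of this polynomial are radial functions, and they supply a frequency distribution that is independent of $\boldsymbol\Sigma$.

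Section II states the main result. Section III estimates the exponent and carries out the reduction to radial functions. Lower bounds follow in Section IV, and Section V concludes. The proof of the main result is completed in the appendix.

## II. Uniform Approximation of Gaussian Kernels Through Sparse Fourier Series

In this section, we introduce the approximation spaces and the exponent that governs their size. We then state the guarantees.

Let $m\in2\mathbb N$, $p\ge1$ and $\mathcal I:=\{-\frac m2,\dots,\frac m2-1\}$. For $\Lambda\subseteq\mathcal I^d$, put

$$\mathcal T_{\Lambda,p}:=\Big\{f(\mathbf z)=\sum_{\mathbf l\in\Lambda}c_{\mathbf l}\,e^{-2\pi\mathrm i\,\mathbf l^T\mathbf z/p}:c_{\mathbf l}\in\mathbb C\Big\},\qquad\|f\|_{\mathcal A}:=\sum_{\mathbf l\in\Lambda}|c_{\mathbf l}|.$$

The space used in [1] corresponds to $\Lambda=\mathcal I^d$.

Fix $0<a<b$ and $0<\epsilon<\frac12$. Let $\mathcal S_d$ be the set of real symmetric $d\times d$ matrices with spectrum in $[a,b]$. We write

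$$\kappa:=\frac ba,\qquad\theta:=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa},\qquad\sigma_*:=\frac{a+b}2,\qquad h:=\frac{b-a}2,$$

so that $\cosh\theta=\sigma_*/h$. With $P$ ranging over real polynomials, define

$$E_k:=\sup_{t\ge0}\ \min_{\deg P\le k}\ \max_{\sigma\in[a,b]}|e^{-t\sigma}-P(\sigma)|,\qquad D:=\min\{k\ge0:E_k<\epsilon\}.\tag{1}$$

The integer $D$ depends only on $\epsilon$ and $\kappa$. Section III shows that $D<\ln(2/\epsilon)/\theta$.

Throughout, $C$ denotes absolute constants, while $C_*$ and $c_*$ denote positive constants that depend only on $\epsilon,a,b$. Their values may change between occurrences.

**Proposition 1.** *For every $d$, there are $p\le C_*\sqrt{\ln(2d)}$ and $m\le C_*\ln(2d)$ for which (i) and (ii) hold.*

*(i) There is a set $\Lambda\subseteq\mathcal I^d$ with*

$$|\Lambda|\le C_*\,d^{D+1}\ln(2d)$$

*such that, for each $\boldsymbol\Sigma\in\mathcal S_d$, some real-valued $f_{\boldsymbol\Sigma}\in\mathcal T_{\Lambda,p}$ with $\|f_{\boldsymbol\Sigma}\|_{\mathcal A}\le C_*d^{D/2}$ satisfies*

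$$\sup_{\mathbf x,\mathbf y\in\mathcal X}|K_{\boldsymbol\Sigma}(\mathbf x-\mathbf y)-f_{\boldsymbol\Sigma}(\mathbf x-\mathbf y)|\le\epsilon.\tag{2}$$

*(ii) If (2) is only required for $\mathbf x-\mathbf y$ in a given finite set $\mathcal Z\subset[-1,1]^d$, then $|\Lambda|\le C_*\,d^D\ln(2|\mathcal Z|)$ suffices.*

*(iii) With $k:=\lfloor\ln(4/\epsilon)/\theta\rfloor$ and a possibly different choice of $m$ and $p$, (2) can be achieved for all $\boldsymbol\Sigma\in\mathcal S_d$ with*

$$|\Lambda|\le C\,\frac{k+1}{\epsilon^2}\,(9\kappa^2)^k\,d^{k+1}\ln\frac{2\kappa d(1+b)}\epsilon.$$

*In each case, a suitable $\Lambda$ is obtained with probability at least $\frac12$ by drawing independent indices from a distribution that depends only on $d,\epsilon,a,b$ and adding their negatives.*

*Proof:* The proof is given in the appendix. ∎

Part (ii), with $|\mathcal Z|\le N^2$, covers the entries of all kernel matrices of a data set at once. Part (i) carries over to estimators that combine many weight matrices, as in [1, Corollary 2].

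**Corollary 2.** *Let $\Lambda$ and $p$ be as in Proposition 1(i). For every finite sum $g=\sum_i\alpha_iK_{\boldsymbol\Sigma_i}(\,\cdot-\mathbf x[i])$ with $\boldsymbol\Sigma_i\in\mathcal S_d$ and $\mathbf x[i]\in\mathcal X$, some $f\in\mathcal T_{\Lambda,p}$ satisfies*

$$\sup_{\mathbf x\in\mathcal X}|g(\mathbf x)-f(\mathbf x)|\le\epsilon\sum_i|\alpha_i|.$$

*Proof:* The space $\mathcal T_{\Lambda,p}$ is invariant under translations, so it contains $f:=\sum_i\alpha_if_{\boldsymbol\Sigma_i}(\,\cdot-\mathbf x[i])$. Now apply (2) to each term. ∎

*Remark 3.* Let $\kappa=2$ and $\epsilon=0.1$. Then $E_0=\max_t(e^{-t}-e^{-2t})/2=1/8$, and Lemma 4 below gives $E_1\le1/17$. Hence $D=1$, and $O(d^2\ln d)$ frequencies suffice. Section IV shows that $\Omega(d^2)$ are necessary, and that $e^{\Omega(d)}$ are necessary if the coefficients must be nonnegative.

## III. Reduction to Isotropic Gaussians

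The results in this section do not involve $d$. We first estimate the numbers $E_k$, and then put the approximating polynomials into a form that is suited to Fourier analysis.

### A. The Size of the Exponent

**Lemma 4.** *For every $j\ge1$,*

$$\frac1{4j\cosh(j\theta)}\le E_{j-1}\le\frac1{\cosh(j\theta)}.$$

*For every $t\ge0$, the upper bound is met by interpolating $\sigma\mapsto e^{-t\sigma}$ at the $j$ Chebyshev nodes of $[a,b]$.*

*Proof:* For $x_0,\dots,x_j>0$, let $\rho$ be the density of a sum of independent exponential random variables with rates $x_0,\dots,x_j$. The divided difference of $\sigma\mapsto e^{-t\sigma}$ satisfies

$$[x_0,\dots,x_j]\,e^{-t\,\cdot}=\frac{(-1)^j\rho(t)}{x_0\cdots x_j},\tag{3}$$

because both sides have the Laplace transform $(-1)^j/\prod_i(s+x_i)$. Convolution with a probability measure does not increase the supremum of a density, so $\rho\le\min_ix_i$. A density on $[0,\infty)$ that is bounded by $R$ has mean at least $1/(2R)$, so $\sup\rho\ge1/(2\sum_ix_i^{-1})$.

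Let $T(\sigma):=T_j((\sigma-\sigma_*)/h)$ be the shifted Chebyshev polynomial, with zeros $\sigma_0,\dots,\sigma_{j-1}$. Apply (3) to these zeros and a point $\sigma\in[a,b]$. The interpolation error at $\sigma$ has modulus

$$\frac{\rho(t)}\sigma\prod_{i<j}\frac{|\sigma-\sigma_i|}{\sigma_i}\le\frac{|T(\sigma)|}{|T(0)|}\le\frac1{\cosh(j\theta)}.$$

For the lower bound, let $x_0,\dots,x_j$ be the extremal points of $T$ in $[a,b]$. The divided difference at these points annihilates polynomials of degree below $j$. Its weights alternate in sign, so its norm on $C[a,b]$ equals the leading coefficient $2^{j-1}h^{-j}$ of $T$. The standard formula for the nodal polynomial, and its logarithmic derivative with respect to $\sigma_*$, give

$$\prod_ix_i=2^{1-j}h^{j+1}\sinh\theta\sinh(j\theta),\qquad\sum_i\frac1{x_i}=\frac{\coth\theta+j\coth(j\theta)}{h\sinh\theta}.$$

Together with (3), this yields

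$$E_{j-1}\ge\frac{\sup\rho}{h\sinh\theta\sinh(j\theta)}\ge\frac1{2\sinh(j\theta)\,(\coth\theta+j\coth(j\theta))}.$$

The claim follows from $\coth\theta\le j\coth(j\theta)$. ∎

*Remark 5.* Lemma 4 implies

$$D<\frac{\ln(2/\epsilon)}\theta\le\frac{\sqrt\kappa}2\ln\frac2\epsilon,\qquad(D+1)\theta+\ln(4D+4)>\ln\frac1\epsilon.$$

For fixed $\kappa$, therefore, $D=(1+o(1))\ln(1/\epsilon)/\theta$ as $\epsilon\to0$. This is the rate familiar from the Chebyshev analysis of the conjugate gradient method.

### B. Surrogates for the Kernel

The variables $t$ and $q$ below will stand for $\|\mathbf z\|^2$ and $\mathbf z^T\boldsymbol\Sigma\mathbf z$. Consider a function

$$F(t,q)=\sum_{j=0}^k\Big(\prod_{i=0}^{j-1}(q-\sigma_it)\Big)\int e^{-\lambda t}\,d\tau_j(\lambda),\tag{4}$$

where $\sigma_i\in[0,b]$ and the $\tau_j$ are finite signed measures on a compact interval $[a,\lambda_1]$. We call $F$ a *surrogate of order $k$ and error $\epsilon_0$* if $|e^{-q}-F(t,q)|\le\epsilon_0$ whenever $t\ge0$ and $at\le q\le bt$. The total variation of $\tau_j$ is denoted by $\|\tau_j\|$.

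**Lemma 6.** *(i) For every $\epsilon_0>E_k$, there is a surrogate of order $k$ and error $\epsilon_0$.*

*(ii) There is a surrogate of order $k$ and error $1/\cosh((k+1)\theta)$ with $\lambda_1=b$ and $\|\tau_j\|=1/j!$.*

*Proof:* (i) Put $\gamma:=(\epsilon_0-E_k)/3$ and $t_i:=i\gamma/b$ for $i\ge0$. Choose polynomials $P_i$ of degree at most $k$ that are within $E_k+\gamma$ of $e^{-t_i\sigma}$ on $[a,b]$. We may take $P_0=P_1=1$, and $P_i=0$ for all large $i$. Piecewise linear interpolation in $t$ gives a function $\sum_{j\le k}u_j(t)\sigma^j$ that is within $E_k+2\gamma$ of $e^{-t\sigma}$ for all $t\ge0$ and $\sigma\in[a,b]$.

The $u_j$ are continuous and compactly supported, and they vanish on $[0,t_1]$ if $j\ge1$. Thus $e^{at}u_j(t)/t^j$ extends to a continuous function of $e^{-at}\in[0,1]$. For any $\gamma'>0$, the Weierstrass theorem provides polynomials $R_j$ with

$$|u_j(t)/t^j-e^{-at}R_j(e^{-at})|\le\gamma'e^{-at}.$$

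The function $F(t,q):=\sum_jq^je^{-at}R_j(e^{-at})$ has the form (4) with all $\sigma_i=0$. It differs from $\sum_ju_j(t)(q/t)^j$ by at most $\gamma'\sum_j(bt)^je^{-at}$. For small $\gamma'$, this is at most $\gamma$ for all $t>0$. The case $t=0$ follows by continuity.

(ii) Let $\sigma_0,\dots,\sigma_k$ be the $k+1$ Chebyshev nodes. By the Hermite–Genocchi formula [11], there are probability measures $\pi_j$ on $[a,b]$, independent of $t$, such that

$$[\sigma_0,\dots,\sigma_j]\,e^{-t\,\cdot}=\frac{(-t)^j}{j!}\int e^{-\lambda t}\,d\pi_j(\lambda).$$

The Newton form of the interpolant, evaluated at $\sigma=q/t$, is therefore (4) with $\tau_j=(-1)^j\pi_j/j!$. Lemma 4 bounds its error. ∎

*Remark 7.* The argument for (i) works for every continuous profile $\varphi(q)$ with $\varphi(0)=1$ and $\varphi(\infty)=0$, if $t_1$ is chosen by uniform continuity. The appendix uses the kernel only through its surrogate. Hence Proposition 1(i) and (ii) also hold for the kernels $\varphi(\mathbf z^T\boldsymbol\Sigma\mathbf z)$, with $\varphi(t\sigma)$ in place of $e^{-t\sigma}$ in (1). For scale mixtures of Gaussians, such as the Matérn kernels, convexity of the distance to a subspace shows that the exponent is at most the Gaussian one.

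## IV. Lower Bounds

We now show that the exponent $D$ is forced by the kernels themselves. Let $\mathcal S_d^\pm\subset\mathcal S_d$ consist of the diagonal matrices with diagonal entries in $\{a,b\}$. The next proof embeds a pattern matrix into this family. The spectral estimate that is applied to it is due to Sherstov [12], and we include its derivation.

**Proposition 8.** *Let $k\ge1$ and $\epsilon<E_{k-1}$. There is an integer $r$, independent of $d$, such that for every $d\ge r$ some set $\mathcal Z\subset\mathcal X$ with $|\mathcal Z|\le d^r$ has the following properties.*

*(i) If a complex linear space $\mathcal V$ contains an approximation with error at most $\epsilon$ on $\mathcal Z$ to each $K_{\boldsymbol\Sigma}$, $\boldsymbol\Sigma\in\mathcal S_d^\pm$, then $\dim\mathcal V\ge c_*d^k$.*

*(ii) If these approximations have the form $\sum_{\nu=1}^nc_\nu e^{\mathrm i\boldsymbol\omega_\nu^T\mathbf z}$, with common frequencies $\boldsymbol\omega_\nu\in\mathbb R^d$ and $\sum_\nu|c_\nu|\le A$, then $\ln(2n)\ge c_*\,d\,A^{-2/k}$.*

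*Proof:* By (1) and the alternation theorem, there are $t>0$, distinct points $x_0,\dots,x_k\in[a,b]$ and weights $w_i$ with $\sum_i|w_i|=1$ that annihilate polynomials of degree below $k$ and satisfy

$$\epsilon_1:=\sum_iw_ie^{-tx_i}>\epsilon.$$

Up to sign, the $w_i$ are normalized divided-difference weights, so they depend continuously on the points. After a small perturbation, we may therefore assume that, for some integer $r\ge4t$, all $x_i$ are values of

$$\sigma(\mathbf v):=\sigma_*+\frac hr\sum_{i=1}^rv_i,\qquad\mathbf v\in\{\pm1\}^r.$$

Let $\mathbf v$ be uniformly distributed. Put $\psi(\mathbf v):=w_i/\mathbb P\{\sigma=x_i\}$ if $\sigma(\mathbf v)=x_i$, and $\psi(\mathbf v):=0$ otherwise. Then

$$\mathbb E|\psi|=1,\qquad\mathbb E\,\psi(\mathbf v)e^{-t\sigma(\mathbf v)}=\epsilon_1.$$

Expand $\psi(\mathbf v)=\sum_S\hat\psi(S)\prod_{i\in S}v_i$, and note that $|\hat\psi(S)|\le1$. By Minsky–Papert symmetrization [13], the conditional expectation of $\prod_{i\in S}v_i$ given $\sigma(\mathbf v)$ is a polynomial of degree at most $|S|$ in $\sigma(\mathbf v)$. Hence $\hat\psi(S)=0$ for $|S|<k$.

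Let $M:=\lfloor d/r\rfloor$, and label $rM$ of the coordinates by pairs $(i,j)$ with $i\le r$ and $j\le M$. The set $\mathcal Z$ consists of the points

$$\mathbf z_J:=\sqrt{t/r}\,\sum_{i=1}^r\mathbf e_{(i,J_i)}\in\mathcal X,\qquad J\in\{1,\dots,M\}^r.$$

For $\mathbf s\in\{\pm1\}^{r\times M}$, let $\boldsymbol\Sigma_{\mathbf s}\in\mathcal S_d^\pm$ have the entries $\sigma_*+hs_{ij}$ on the labeled coordinates and $a$ on the others. With $\mathbf s_J:=(s_{i,J_i})_{i\le r}$, we have $K_{\boldsymbol\Sigma_{\mathbf s}}(\mathbf z_J)=e^{-t\sigma(\mathbf s_J)}$.

Let $\mathbf s$ and $J$ be independent and uniform. For a function $u$ on $\mathcal Z$, define $(\Psi u)(\mathbf s):=\mathbb E_J[u(\mathbf z_J)\psi(\mathbf s_J)]$. If $f_{\mathbf s}$ approximates $K_{\boldsymbol\Sigma_{\mathbf s}}$ within $\epsilon$ on $\mathcal Z$, then

$$|\mathbb E_{\mathbf s}(\Psi f_{\mathbf s})(\mathbf s)|\ge\epsilon_1-\epsilon.\tag{5}$$

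(i) Write $J_S:=(J_i)_{i\in S}$. Then

$$(\Psi u)(\mathbf s)=\sum_{|S|\ge k}\hat\psi(S)M^{-|S|}\sum_{J_S}\mathbb E[u(\mathbf z_J)\mid J_S]\prod_{i\in S}s_{i,J_i}.$$

The monomials in this sum are distinct and hence orthonormal. With $\|u\|^2:=\mathbb E_J|u(\mathbf z_J)|^2$, Jensen's inequality gives

$$\mathbb E_{\mathbf s}|\Psi u|^2\le\sum_{|S|\ge k}\hat\psi(S)^2M^{-|S|}\|u\|^2\le2^rM^{-k}\|u\|^2.$$

Expand $f_{\mathbf s}$ in an orthonormal basis $u_1,u_2,\dots$ of $\mathcal V|_{\mathcal Z}$. Since $\|f_{\mathbf s}\|\le2$, (5) and the Cauchy–Schwarz inequality yield

$$(\epsilon_1-\epsilon)^2\le4\sum_\nu\mathbb E_{\mathbf s}|\Psi u_\nu|^2\le2^{r+2}M^{-k}\dim\mathcal V.$$

This proves (i), because $M\ge d/(2r)$.

(ii) For $u(\mathbf z)=e^{\mathrm i\boldsymbol\omega_\nu^T\mathbf z}$, we have $u(\mathbf z_J)=\prod_iu_{\nu,i,J_i}$ with factors of modulus one. Consequently,

$$(\Psi u)(\mathbf s)=\sum_{|S|\ge k}\hat\psi(S)\prod_{i\in S}\Big(\frac1M\sum_js_{ij}u_{\nu,i,j}\Big)\prod_{i\notin S}\Big(\frac1M\sum_ju_{\nu,i,j}\Big).$$

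Thus $|\Psi u|\le2^rY^k$, where $Y:=\max_{\nu,i}|M^{-1}\sum_js_{ij}u_{\nu,i,j}|\le1$. Hoeffding's inequality for the real and imaginary parts gives $\mathbb P\{Y>y\}\le4rn\,e^{-My^2/4}$. Integrating this bound and using (5), we obtain

$$\epsilon_1-\epsilon\le2^rA\,\mathbb EY^k\le C_*A\,(\ln(2n)/M)^{k/2}.\qquad\blacksquare$$

**Corollary 9.** *Let $\epsilon<E_0$. If (2) holds for all $\boldsymbol\Sigma\in\mathcal S_d^\pm$ with $n$ common frequencies and nonnegative coefficients, then $n\ge\frac12e^{c_*d}$ for all large $d$.*

*Proof:* The coefficients sum to $f_{\boldsymbol\Sigma}(\mathbf 0)\le2$. Apply Proposition 8(ii) with $k=1$ and $A=2$. ∎

*Remark 10.* Suppose that $D\ge1$ and that $\epsilon$ is none of the numbers $E_k$. Then Proposition 8 applies with $k=D$. On its set $\mathcal Z$, Proposition 1(ii) is optimal up to a factor $\ln d$ among all linear spaces. The bound $\|f_{\boldsymbol\Sigma}\|_{\mathcal A}=O(d^{D/2})$ is optimal up to a factor $(\ln d)^{D/2}$ among all frequency sets of polynomial size.

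On the whole cube, the exponent $D+1$ is attained in the first two cases. The proof uses the classical Borsuk–Ulam method for widths [14].

**Proposition 11.** *Suppose that $\mathcal T_{\Lambda,p}$ achieves (2) for all $\boldsymbol\Sigma\in\mathcal S_d$, and let $d$ be large. Then $|\Lambda|\ge c_*d$. If $\epsilon<E_0$, then $|\Lambda|\ge c_*d^2$.*

*Proof:* Consider functions $G_v$ that depend continuously, in the uniform norm, on a point $v$ of the unit sphere of an $R$-dimensional real normed space. Suppose that each is within $\epsilon$ of $\mathcal T_{\Lambda,p}$, and that $\|G_v-G_{-v}\|_\infty\ge2\epsilon'>2\epsilon$ for all $v$. A partition of unity yields a continuous map $v\mapsto f_v\in\mathcal T_{\Lambda,p}$ with $\|G_v-f_v\|_\infty<\epsilon'$. Then $f_v\ne f_{-v}$ for all $v$, and the Borsuk–Ulam theorem forces $2|\Lambda|\ge R$.

For an integer $r$, put $M:=\lfloor d/r\rfloor$. Let $\mathbf V:\mathbb R^M\to\mathbb R^d$ be the isometry that repeats each coordinate $r$ times, divides by $\sqrt r$ and pads with zeros.

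For the first claim, choose $r$ with $1-e^{-ar}>2\epsilon$. For $\|\mathbf v\|_\infty=1$, put $\mathbf y:=\frac{\sqrt r}2\mathbf V\mathbf v\in\mathcal X$ and $G_{\mathbf v}:=K_{a\mathbf I}(\,\cdot-\mathbf y)$ on $\mathcal X$. Then $G_{\mathbf v}(\mathbf y)-G_{-\mathbf v}(\mathbf y)\ge1-e^{-ar}$, and $R=M$.

For the second claim, choose $t$ with $e^{-at}-e^{-bt}>2\epsilon$, and let $r\ge t$. For symmetric $M\times M$ matrices $\mathbf A$ of spectral norm one, put $G_{\mathbf A}:=K_{\sigma_*\mathbf I+h\mathbf V\mathbf A\mathbf V^T}$ on $[-1,1]^d$. Let $\mathbf u$ be a unit eigenvector of $\mathbf A$ with eigenvalue $\pm1$. Then $G_{\mathbf A}$ and $G_{-\mathbf A}$ differ by $e^{-at}-e^{-bt}$ at $\sqrt t\,\mathbf V\mathbf u\in[-1,1]^d$, and $R=M(M+1)/2$. ∎

## V. Conclusion

For a fixed accuracy and a fixed range of bandwidths, the Fourier approximation of all Gaussian kernels does not suffer from the curse of dimensionality, provided that the coefficients may change sign. The approximants are then not positive-definite kernels in general, but regression in their common span is an ordinary least-squares problem of polynomial size. These bounds are aimed at large $d$. For fixed $d$ and $\epsilon\to0$, full grids give better bounds.

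For non-exceptional $\epsilon$, the optimal exponent is $D$ on worst-case data sets of polynomial size. On the cube, it is $D+1$ when $D\le1$. For $D\ge2$, we have shown only that it lies between $D$ and $D+1$, and its exact value remains open.

## Appendix: Proof of Proposition 1

The first lemma turns a surrogate into an average of grid frequencies. Its discretization step uses the split into aliasing and truncation errors from [4], [5].

**Lemma 12.** *Let $F$ be a surrogate of order $k$ and error $\epsilon_0<\frac12$, and let $0<\eta\le\frac12$. Put*

$$B_j:=j!\,(3\kappa\sqrt d)^j,\qquad B:=\sum_{j=0}^kB_j\|\tau_j\|,\qquad L:=(k+1)\ln(2(k+1)\kappa d)+\ln\frac B\eta.$$

*There are $p\in[4,4+C\sqrt{L/a}]$, an even $m\le2+Cp\sqrt{\lambda_1L}$, and a random triple $\xi=(j,\lambda,\mathbf l)$ with $\mathbf l\in\mathbb Z^d$ and $\|\mathbf l\|_\infty<m/2$, such that the following holds. For each $\boldsymbol\Sigma\in\mathcal S_d$, some real function $w$ satisfies $(\mathbb E\,w(\xi)^4)^{1/4}\le2B$ and*

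$$\sup_{\mathbf z\in[-1,1]^d}\big|K_{\boldsymbol\Sigma}(\mathbf z)-\mathbb E[w(\xi)\cos(2\pi\mathbf l^T\mathbf z/p)]\big|\le\epsilon_0+\eta/4.$$

*Proof:* Note first that $B\ge\|\tau_0\|\ge F(0,0)\ge\frac12\ge\eta$.

*Step 1: Continuous frequencies.* Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^d$, and let $\mathrm{He}_\alpha$ denote the products of monic Hermite polynomials. For a homogeneous polynomial $Q(\mathbf z)=\sum_{|\alpha|=2j}q_\alpha\mathbf z^\alpha$, put $H_Q:=\sum_\alpha q_\alpha\mathrm{He}_\alpha$. Gaussian integration by parts and orthogonality give

$$\mathbb E\,H_Q(\mathbf g)e^{\mathrm i\mathbf g^T\mathbf y}=(-1)^jQ(\mathbf y)e^{-\|\mathbf y\|^2/2},\qquad\mathbb E\,H_Q(\mathbf g)^2=\sum_\alpha\alpha!\,q_\alpha^2.$$

The first identity determines $H_Q$, so the map $Q\mapsto H_Q$ commutes with rotations. Set

$$Q_j(\mathbf z):=\prod_{i<j}\mathbf z^T(\boldsymbol\Sigma-\sigma_i\mathbf I)\mathbf z,\qquad W_{j,\lambda}:=(-2\lambda)^{-j}H_{Q_j}.$$

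Then

$$\mathbb E\,W_{j,\lambda}(\mathbf g)e^{\mathrm i\sqrt{2\lambda}\,\mathbf g^T\mathbf z}=Q_j(\mathbf z)e^{-\lambda\|\mathbf z\|^2}.\tag{6}$$

In an eigenbasis of $\boldsymbol\Sigma$, the coefficients of $Q_j$ are dominated in modulus by those of $b^j\|\mathbf z\|^{2j}$. Since $(2\beta)!\le4^{|\beta|}(\beta!)^2$,

$$\mathbb E\,H_{Q_j}(\mathbf g)^2\le b^{2j}\sum_{|\beta|=j}(j!/\beta!)^2(2\beta)!\le(j!)^2(4b^2d)^j.$$

Gaussian hypercontractivity [15, Theorem 5.10] states that $\|P(\mathbf g)\|_4\le3^{(\deg P)/2}\|P(\mathbf g)\|_2$ for every polynomial $P$. As $\lambda\ge a$, it follows that

$$\|W_{j,\lambda}(\mathbf g)\|_4\le B_j.\tag{7}$$

We also need a crude bound in the original coordinates. The absolute coefficients of $Q_j$ sum to at most $(bd^2)^j$, and those of $\mathrm{He}_\alpha$ sum to at most $\alpha!$. Hence those of $W_{j,\lambda}$ sum to at most $(2k)!\,(\kappa d^2)^k$.

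*Step 2: Grid frequencies.* Let $U:=C_0\sqrt L\ge4$, where $C_0$ is a large absolute constant. Put $p:=4+U/\sqrt a$, and let $m$ be the smallest even integer with $m\ge pU\sqrt{2\lambda_1}/\pi$. For $\lambda\in[a,\lambda_1]$, put $R:=p\sqrt{2\lambda}\ge U$ and $\Delta:=2\pi/R$.

Given $\lambda$, draw the coordinates of $\mathbf l$ independently from $\{l\in\mathbb Z:|l|<m/2\}$, with probabilities proportional to $e^{-(\Delta l)^2/2}$. Let $\tilde{\mathbf g}:=\Delta\mathbf l$, so that $\sqrt{2\lambda}\,\tilde{\mathbf g}=2\pi\mathbf l/p$.

Poisson summation gives, for complex $y$,

$$\frac\Delta{\sqrt{2\pi}}\sum_{l\in\mathbb Z}e^{-(\Delta l)^2/2}e^{\mathrm i\Delta ly}=\sum_{\nu\in\mathbb Z}e^{-(y+\nu R)^2/2}.$$

Let $y$ be within distance one of the interval $[-\sqrt{2\lambda},\sqrt{2\lambda}]$. Then $|\operatorname{Re}y|\le R/4+1\le R/2$, so the terms with $\nu\ne0$ contribute at most $Ce^{-U^2/8}$. Indices with $|l|\ge m/2$ satisfy $|\Delta l|\ge U\ge4$, and therefore

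$$e^{-(\Delta l)^2/2+|\Delta l|}\le e^{-U^2/8}e^{-(\Delta l)^2/8}.$$

Since $\Delta\le\pi/2$, these terms also contribute at most $Ce^{-U^2/8}$. Dividing by the truncated sum at $y=0$, we obtain

$$|\mathbb E\,e^{\mathrm i\tilde g_1y}-e^{-y^2/2}|\le Ce^{-U^2/8}.$$

If $C_0$ is large, both functions on the left have modulus at most $2$.

Now let $y\in[-\sqrt{2\lambda},\sqrt{2\lambda}]$ be real. By Cauchy's estimates, $\mathbb E\,\tilde g_1^se^{\mathrm i\tilde g_1y}$ and $\mathbb E\,g_1^se^{\mathrm ig_1y}$ are bounded by $2\,s!$ and differ by at most $Cs!\,e^{-U^2/8}$. For $s=0$, both are bounded by one. Telescoping over the $d$ coordinates shows that, for $|\alpha|\le8k$ and $\mathbf z\in[-1,1]^d$,

$$\big|\mathbb E\,\tilde{\mathbf g}^\alpha e^{\mathrm i\sqrt{2\lambda}\,\tilde{\mathbf g}^T\mathbf z}-\mathbb E\,\mathbf g^\alpha e^{\mathrm i\sqrt{2\lambda}\,\mathbf g^T\mathbf z}\big|\le Cd\,2^{8k}(8k)!\,e^{-U^2/8}.$$

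We apply this to the monomials of $W_{j,\lambda}$ and, with $\mathbf z=\mathbf 0$, to those of $W_{j,\lambda}^4$. By the coefficient bound from Step 1, replacing $\mathbf g$ by $\tilde{\mathbf g}$ changes both the left side of (6) and $\mathbb E\,W_{j,\lambda}^4$ by at most

$$(2(k+1)\kappa d)^{C(k+1)}e^{-U^2/8}\le\eta/(4B),\tag{8}$$

provided that $C_0$ is large enough. In particular, (7) gives $\|W_{j,\lambda}(\tilde{\mathbf g})\|_4\le2B_j$.

*Step 3: Mixing.* Draw $(j,\lambda)$ from the probability measure $B^{-1}B_j\,d|\tau_j|(\lambda)$, and then draw $\mathbf l$ as in Step 2. This law does not involve $\boldsymbol\Sigma$. Put

$$w(\xi):=\frac B{B_j}\,\frac{d\tau_j}{d|\tau_j|}(\lambda)\,W_{j,\lambda}(\tilde{\mathbf g}).$$

Then $\|w\|_4\le2B$. By (4), (6), (8) and $\sum_j\|\tau_j\|\le B$, the mean $\mathbb E\,w(\xi)e^{2\pi\mathrm i\mathbf l^T\mathbf z/p}$ is within $\eta/4$ of $F(\|\mathbf z\|^2,\mathbf z^T\boldsymbol\Sigma\mathbf z)$. The latter is within $\epsilon_0$ of $K_{\boldsymbol\Sigma}(\mathbf z)$. Taking real parts completes the proof. ∎

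The second lemma shows that one sample serves all weight functions $w$, so that no union bound over $\boldsymbol\Sigma$ is needed. It is a one-sided relative of the restricted isometry estimate in [16, Theorem 1.1], and it plays the role that random projections play for approximate rank [17]. Its proof uses Maurey's empirical method in the manner of the margin bounds of [18].

**Lemma 13.** *Let $\mu$ be a probability measure, and let $\phi_z$, $z\in\mathcal Z$, be finitely many measurable functions with values in $[-1,1]$. Let $\gamma,\delta\in(0,1]$, and draw independent samples $\xi_1,\dots,\xi_n$ from $\mu$, where $n\ge C\gamma^{-2}\ln(2|\mathcal Z|/\delta)$. With probability at least $1-\delta$, every real $w\in L^4(\mu)$ admits real $c_1,\dots,c_n$ with*

$$\sum_i|c_i|\le6\|w\|_4,\qquad\max_{z\in\mathcal Z}\Big|\int w\phi_z\,d\mu-\sum_ic_i\phi_z(\xi_i)\Big|\le\gamma\|w\|_4.$$

*Proof:* Let $J$ be the smallest integer with $40\cdot2^{-J}\le\gamma$. Put

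$$t_j:=2^{-j},\qquad\beta_j:=2^{-3(J-j)/2},\qquad r_j:=\lceil2\cdot4^j\ln(16/\beta_j)\rceil.$$

For $1\le j\le J$, we have

$$r_j/\beta_j\le C\,4^J(1+J-j)\,2^{-(J-j)/2}\le C\gamma^{-2}.$$

We may thus assume that $n\beta_j/16\ge2r_j\ln(2|\mathcal Z|/\delta)$.

Let $\mathcal U_j$ be the set of averages of $r_j$ functions of the form $\pm\phi_z$, with repetitions allowed. Let $\mu_n$ be the empirical measure. Consider the event that

$$\mu\{|u|>2t_j\}\le2\mu_n\{|u|>2t_j\}+\beta_j/2\quad\text{for all }1\le j\le J,\ u\in\mathcal U_j.\tag{9}$$

For fixed $j$ and $u$, failure requires the left side to exceed $\beta_j/2$. By the Chernoff bound, it then has probability at most $e^{-n\beta_j/16}$. Since $|\mathcal U_j|\le(2|\mathcal Z|)^{r_j}$ and $r_j\ge j$, the event fails with probability at most $\sum_j(\delta/2)^{r_j}\le\delta$. Assume from now on that (9) holds.

Let $v=\sum_z\nu_z\phi_z$ with real $\nu_z$ and $\sum_z|\nu_z|=1$, and put $s:=\max_i|v(\xi_i)|$. Let $j_0$ be the largest $j\in\{0,\dots,J\}$ with $t_j\ge s$. Then $t_{j_0}\le2s+t_J$.

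For $1\le j\le j_0$, form a random $u\in\mathcal U_j$ by drawing each term independently, taking $\operatorname{sign}(\nu_z)\phi_z$ with probability $|\nu_z|$. At every fixed point, Hoeffding's inequality gives

$$\mathbb P_u\{|u-v|>t_j\}\le2e^{-r_jt_j^2/2}\le\beta_j/8.$$

Since $|v|\le t_j$ on the sample, it follows that $\mathbb E_u\,\mu_n\{|u|>2t_j\}\le\beta_j/8$. Averaging (9) over $u$ therefore shows that

$$\mu\{|v|>3t_j\}\le\mathbb E_u\,\mu\{|u|>2t_j\}+\beta_j/8\le\beta_j.$$

Pointwise, $|v|\le3t_{j_0}+\sum_{j=1}^{j_0}3t_j\mathbf 1\{|v|>3t_j\}$. Hence

$$\|v\|_{4/3}\le3t_{j_0}+3\sum_{j=1}^Jt_j\beta_j^{3/4}\le6s+3t_J+\frac{3t_J}{1-2^{-1/8}}\le6s+\gamma.$$

Hölder's inequality now gives

$$\sum_z\nu_z\int w\phi_z\,d\mu\le\|w\|_4\Big(6\max_i\Big|\sum_z\nu_z\phi_z(\xi_i)\Big|+\gamma\Big).$$

The right side is the support function, evaluated at $(\nu_z)_z$, of the compact convex set

$$\Big\{\Big(\sum_ic_i\phi_z(\xi_i)+e_z\Big)_{z\in\mathcal Z}:\ \sum_i|c_i|\le6\|w\|_4,\ \max_z|e_z|\le\gamma\|w\|_4\Big\}.$$

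By the separation theorem, this set contains $(\int w\phi_z\,d\mu)_{z\in\mathcal Z}$. ∎

*Proof of Proposition 1:* Start from any surrogate of order $k$ and error $\epsilon_0<\epsilon$, and apply Lemma 12 with $\eta:=\epsilon-\epsilon_0$. Denote the mean in that lemma by $G_{\boldsymbol\Sigma}(\mathbf z)$.

For a finite set $\mathcal Z\subset[-1,1]^d$, apply Lemma 13 with $\phi_{\mathbf z}(\xi):=\cos(2\pi\mathbf l^T\mathbf z/p)$, $\gamma:=\eta/(8B)$ and $\delta:=\frac12$. The set $\Lambda:=\{\pm\mathbf l_1,\dots,\pm\mathbf l_n\}\subseteq\mathcal I^d$ satisfies

$$|\Lambda|\le C(B/\eta)^2\ln(2|\mathcal Z|).\tag{10}$$

With probability at least $\frac12$, every $\boldsymbol\Sigma\in\mathcal S_d$ has a real cosine sum $f_{\boldsymbol\Sigma}\in\mathcal T_{\Lambda,p}$ with $\|f_{\boldsymbol\Sigma}\|_{\mathcal A}\le12B$ and $|f_{\boldsymbol\Sigma}-G_{\boldsymbol\Sigma}|\le\eta/4$ on $\mathcal Z$. In particular, $|K_{\boldsymbol\Sigma}-f_{\boldsymbol\Sigma}|\le\epsilon$ on $\mathcal Z$.

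To pass to the cube, note that $f_{\boldsymbol\Sigma}-G_{\boldsymbol\Sigma}$ belongs to $\mathcal T_{\mathcal I^d,p}$ and has coefficient norm at most $14B$. It is thus Lipschitz with constant $14\pi Bdm/p$ with respect to $\|\cdot\|_\infty$. Put $\zeta:=\eta p/(28\pi Bdm)$, and take for $\mathcal Z$ a grid of at most $(1+1/\zeta)^d$ points that is $\zeta$-dense in $[-1,1]^d$ in this norm. Then

$$|K_{\boldsymbol\Sigma}-f_{\boldsymbol\Sigma}|\le\epsilon_0+\frac\eta4+\frac\eta4+\frac\eta2=\epsilon\quad\text{on }[-1,1]^d=\mathcal X-\mathcal X,$$

which is (2). Since $m/p\le1+C\sqrt{\lambda_1L}$, the bound (10) becomes

$$|\Lambda|\le C(B/\eta)^2\,d\,\big(L+\ln(1+\lambda_1)\big).\tag{11}$$

For (i) and (ii), use Lemma 6(i) with $k=D$ and $\epsilon_0=(E_D+\epsilon)/2$. This surrogate does not depend on $d$. Hence $B\le C_*d^{D/2}$ and $L\le C_*\ln(2d)$. The bounds on $p$ and $m$ follow from Lemma 12, and those on $|\Lambda|$ follow from (11) and (10).

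For (iii), the choice of $k$ ensures that $\cosh((k+1)\theta)\ge2/\epsilon$. We can therefore use Lemma 6(ii) with $\epsilon_0=\eta=\epsilon/2$ and $\lambda_1=b$, which gives

$$B=\sum_{j=0}^k(3\kappa\sqrt d)^j\le2(3\kappa\sqrt d)^k.$$

Since $k\le\frac12\sqrt\kappa\ln(4/\epsilon)$, we also have $L\le C(k+1)\ln(2\kappa d/\epsilon)$. Substituting both bounds into (11) proves (iii). ∎
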